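\documentclass[11pt]{article}
\usepackage{fullpage,times,parskip}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\rot}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\law}{Law}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\MC}{MC}
\DeclareMathOperator{\cov}{Cov}

\title{Local Rotations Bound the Optimality Gap:\\ An Isoperimetric Approach to Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
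We show that the suboptimality of a transport map is controlled by its Jacobian at typical points. If the source distribution is $\alpha$-strongly log-concave, the quadratic cost of a weakly differentiable map $T$ exceeds the optimal cost between the same marginals by at most $\alpha^{-1}\E[\norm{\nabla T}_*-\tr\nabla T]$, where $\norm{\cdot}_*$ is the nuclear norm. The constant is sharp and does not depend on the dimension, and the target only needs a finite second moment. The bound comes from an inequality for arbitrary couplings: re-optimizing inside Gaussian windows of width $s$ removes at least a fraction $\alpha s^2/(1+\alpha s^2)$ of the optimality gap. We obtain a Monte Carlo certificate of near-optimality, and marginal preserving methods with global convergence rates, one of which needs only regressions, ODEs and singular value decompositions. For a Gaussian source the bound is a vector-valued isoperimetric inequality: the optimal map has the least nuclear total variation among all maps with the same target. This contains the Gaussian multi-bubble inequality of Milman and Neeman, and extends it to any number of cells with Euclidean surface tensions.
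\end{abstract}

\section{Introduction}

Let $\pi_0,\pi_1$ be distributions on $\RR^d$ with finite second moments. Quadratic optimal transport (OT) asks for a coupling of least expected squared displacement, and the quality of a candidate $(X_0,X_1)$ is measured by its \emph{optimality gap}
\begin{equation}\label{equ:gap}
\gap(X_0,X_1):=\tfrac12\E\norm{X_1-X_0}^2-\inf_{Z_0\sim\pi_0,\,Z_1\sim\pi_1}\tfrac12\E\norm{Z_1-Z_0}^2 .
\end{equation}
In high dimension this number is hard to access. It contains the value of the OT problem, whose empirical estimate from $n$ samples converges in general at the rate $n^{-2/d}$ \cite{MNW24}. Neural OT solvers are therefore often assessed on benchmarks with a planted solution \cite{KLG21}.

Liu \cite{Liu22}, building on rectified flow \cite{LGL22}, proposed to detect and remove suboptimality locally. The $c$-rectified flow of that paper is an \emph{interior} method: each step solves a regression problem, discards the rotational part of a velocity field, and lowers the cost without changing the marginals. The regression loss is offered as a test of optimality. The first open question of \cite{Liu22} asks for a bound on the gap itself, and for a condition of strong convexity type under which the gap decays exponentially.

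The regression loss cannot supply such a bound in general. Hertrich, Chambolle and Delon \cite{HCD25} found non-optimal fixed points with zero loss, even for a Gaussian source. Chambolle and Hertrich \cite{CH26} added minibatch OT steps, and identified the limits with the optimal coupling under further conditions on the interpolating distributions. The basic difficulty is that optimality is a global property. It can fail only along long cycles or on rare pairs of points, while a regression sees averages of local quantities.

\paragraph{This work}
We prove that local averages do control the gap, with a sharp constant, as soon as the source is strongly log-concave. Gaussian noise, the usual source in generative modeling, is the main example. Nothing is assumed about the support or the density of the target, or about the regularity of the optimal map.

\paragraph{The gap inequality}
Define the \emph{rotation defect} of a square matrix $J$ by
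\[
\rot(J):=\norm{J}_*-\tr J=\max_{O^\top O=I}\tr(O^\top J)-\tr J .
\]
It is nonnegative, and it vanishes exactly when $J$ is symmetric positive semidefinite. Our main result (Theorem~\ref{thm:map}) is that, for an $\alpha$-strongly log-concave $X_0$,
\begin{equation}\label{equ:main}
\gap\big(X_0,T(X_0)\big)\;\le\;\frac1\alpha\,\E\big[\rot(\nabla T(X_0))\big].
\end{equation}
Brenier's theorem \cite{Bre91} identifies optimal maps with gradients of convex functions, and \eqref{equ:main} is a quantitative form of this characterization. Equality holds for every linear map when $X_0\sim\normal(0,I/\alpha)$. The right side is a plain expectation. It can be estimated from Jacobians of a trained model, such as a ($c$-)rectified flow, without solving any OT problem (Corollary~\ref{cor:cert}).

\paragraph{Windows and interior methods}
We derive \eqref{equ:main} from a statement about arbitrary couplings. Condition $(X_0,X_1)$ on a noisy observation $X_0+s\xi$ with $\xi\sim\normal(0,I)$, and let $\gap_s$ be the average gap of the conditioned couplings. Theorem~\ref{thm:window} states that
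\begin{equation}\label{equ:window}
\gap_s(X_0,X_1)\;\ge\;\frac{\alpha s^2}{1+\alpha s^2}\,\gap(X_0,X_1),\qquad\forall s>0 .
\end{equation}
Hence repeated re-optimization inside windows converges exponentially fast from every initial coupling, however small the windows are. For a Gaussian source and a bounded target, the re-optimization can be replaced by a rotation or a rectified flow, both learned by least squares. Polynomially many rounds then give an $\varepsilon$-optimal coupling (Theorem~\ref{thm:regress}).

\paragraph{Isoperimetry}
For $X_0\sim\normal(0,I)$, integration by parts turns \eqref{equ:main} into
\[
\E\norm{\nabla T^*(X_0)}_*\le\E\norm{\nabla T(X_0)}_* ,
\]
where $T^*$ is the optimal map with the same target as $T$, and jumps are counted as part of the derivative. For maps with two values, this is the Gaussian isoperimetric inequality \cite{ST74,Bor75}. For maps onto the vertices of a regular simplex, it is the Gaussian multi-bubble inequality, which Milman and Neeman \cite{MN22} proved using the regularity theory of minimizing clusters. Our proof uses no such theory and allows any set of values (Corollary~\ref{cor:bubble}).

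\paragraph{Notation}
We write $\langle A,B\rangle=\tr(A^\top B)$ for matrices, $\norm{A}_F$ for the associated norm, and $\norm{A}_*$ for the sum of the singular values. The Jacobian of a map $u$ is $\nabla u$, with columns $\partial_ju$. The standard basis of $\RR^q$ is $e_1,\dots,e_q$, and $\HH=\{a\in\RR^q:\sum_ia_i=0\}$. A distribution is \emph{$\alpha$-strongly log-concave}, with $\alpha>0$, if it has a density $e^{-V}$ such that $V-\frac\alpha2\norm{\cdot}^2$ is convex. The value $V=+\infty$ is allowed. All couplings have finite second moments, and probability spaces are enlarged when needed.

\paragraph{Outline}
Section~\ref{sec:background} collects elementary facts on the gap and approximates it by a logistic loss. Section~\ref{sec:variance} proves a variance inequality for softmax weights. Section~\ref{sec:concave} uses it to establish a concavity property of the transport value, which is the key step. Section~\ref{sec:main} proves \eqref{equ:window}, \eqref{equ:main} and the isoperimetric results. Section~\ref{sec:alg} treats interior methods.

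\section{Background of the Optimality Gap}\label{sec:background}

\paragraph{Correlation form}
Let $\MC(\pi_0,\pi_1)$ be the maximum of $\E[Z_0^\top Z_1]$ over couplings of $\pi_0,\pi_1$. Expanding the squares in \eqref{equ:gap} and using the gluing lemma \cite{Vil09} gives
\begin{equation}\label{equ:corr}
\gap(X_0,X_1)=\MC(\pi_0,\pi_1)-\E[X_0^\top X_1]=\sup_{X_0'\sim\pi_0}\E\big[(X_0'-X_0)^\top X_1\big].
\end{equation}
Thus the gap is unchanged by translating either variable, and is positively homogeneous in each. It depends only on $\pi=\law(X_0,X_1)$, so we also write $\gap(\pi)$. It is continuous in $\pi$ for the $2$-Wasserstein distance. For deterministic couplings it is the Monge gap of \cite{UC23}.

\begin{lem}\label{lem:basic}
i) For every $x\in\RR^d$,
\[
|\gap(X_0,X_1)-\gap(X_0,X_1')|\le2\norm{X_0-x}_{L^2}\norm{X_1-X_1'}_{L^2}.
\]
ii) If two joint laws satisfy $\pi\le C\pi'$, then $\gap(\pi)\le C\gap(\pi')$.

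iii) For a matrix $J$, let $Q_J=\frac12(JJ^\top)^{1/2}+\frac12(J^\top J)^{1/2}-J$. Then $\gap(X,JX)\le\E[X^\top Q_JX]$ for every $X\in L^2$. If $X\sim\normal(0,I)$, both sides equal $\tr Q_J=\rot(J)$.
\end{lem}
\begin{proof}
i) Apply the Cauchy--Schwarz inequality in \eqref{equ:corr}, with $\norm{X_0'-X_0}_{L^2}\le2\norm{X_0-x}_{L^2}$.

ii) Write $\pi'=\pi/C+(\pi'-\pi/C)$. Replacing the first part by its optimal rearrangement keeps the marginals and saves $\gap(\pi)/C$.

iii) The singular value decomposition gives $y^\top Jx\le\frac12y^\top(JJ^\top)^{1/2}y+\frac12x^\top(J^\top J)^{1/2}x$. Use this in \eqref{equ:corr}. In the Gaussian case equality is attained by $X'=OX$, where $J=(JJ^\top)^{1/2}O$ with $O$ orthogonal.
\end{proof}

\paragraph{Finite targets and the logistic loss}
For $q\ge2$ and $\zeta\in\RR^q$, put
\[
f(\zeta)=\log\sum_{i=1}^qe^{\zeta_i},\qquad p=\nabla f,\qquad g=\nabla^2f=\mathrm{diag}(p)-pp^\top .
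\]
The matrix $g$ annihilates $(1,\dots,1)$ and is positive definite on $\HH$. Inverses of such matrices are always taken on $\HH$. All derivatives of $f$ of positive order are bounded.

Let $X\in\RR^d$ be a square integrable random vector, jointly distributed with a label $K\in\{1,\dots,q\}$ whose law $v$ has positive entries. For a matrix $Y\in\RR^{q\times d}$ with rows $y_i^\top$, define
\begin{equation}\label{equ:phi}
\Phi(Y)=\min_{a\in\HH}\big\{\E f(YX+a)-v^\top a\big\}.
\end{equation}
The objective has a positive definite Hessian on $\HH$. It is coercive, being at least $\max_ia_i-v^\top a$ minus a constant. So the minimizer exists and is unique. Define also the logistic loss and its minimum,
\begin{equation}\label{equ:loss}
\ell_a(x,i)=f(Yx+a)-y_i^\top x-a_i\ge0,\qquad
\ell^*=\min_{a\in\HH}\E\,\ell_a(X,K)=\Phi(Y)-\E[y_K^\top X].
\end{equation}
Suppose the $y_i$ are distinct. By Kantorovich duality, replacing $f(\zeta)$ with $\max_i\zeta_i$ in \eqref{equ:phi} gives $\MC(\law(X),\law(y_K))$. Since $0\le f(\zeta)-\max_i\zeta_i\le\log q$, we get
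\begin{equation}\label{equ:sandwich}
\gap(X,y_K)\le\ell^*\le\gap(X,y_K)+\log q .
\end{equation}

\section{A Variance Inequality for Softmax Weights}\label{sec:variance}

We need a Brascamp--Lieb inequality \cite{BL76} for vector-valued functions, with the matrix $g$ as a weight. The general inequality for matrix weights that are log-concave in the sense of Nakano is due to Cordero-Erausquin \cite{Cor19}, following work of Berndtsson \cite{Ber09} and Raufi \cite{Rau13}. Our weight is the real form of the Fubini--Study metric, whose curvature is classical. We need the exact curvature term, so we give the $L^2$ argument in full for this case.

For symmetric $q\times q$ matrices $S,S'$, define
\[
\partial_S=\sum_{i,j}S_{ij}\partial_{\zeta_i}\partial_{\zeta_j},\qquad
(S,S')_g=\tr(SgS'g),\qquad
\kappa^S_i=(e_i-p)^\top S(e_i-p).
\]
The form $(\cdot,\cdot)_g$ is positive semidefinite, because $(S,S)_g=\norm{g^{1/2}Sg^{1/2}}_F^2$.

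\begin{lem}\label{lem:cumulant}
For a fixed symmetric $S$, with derivatives taken in $\zeta$,
\[
\nabla\partial_Sf=g\kappa^S,\qquad
\partial_S^2f=(\kappa^S)^\top g\kappa^S-2(S,S)_g,\qquad
g\nabla\kappa^S=-2gSg .
\]
\end{lem}
\begin{proof}
The function $f(\zeta+\cdot)-f(\zeta)$ is the cumulant generating function of the random vector that equals $e_i$ with probability $p_i$. Its covariance is $g$. The third cumulant is the third central moment, so $\nabla\partial_Sf=\sum_ip_i\kappa_i^S(e_i-p)=g\kappa^S$. The fourth cumulant is the fourth central moment minus three pairings of covariances, so
\[
\partial_S^2f=\sum_ip_i(\kappa_i^S)^2-\Big(\sum_ip_i\kappa_i^S\Big)^2-2\tr(SgSg).
\]
Finally, $\kappa_i^S=S_{ii}-2(Sp)_i+p^\top Sp$. The last term does not depend on $i$, so its contribution is annihilated by $g$. The third identity follows from $\nabla p=g$.
\end{proof}

\begin{lem}\label{lem:bl}
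Let $W\in\RR^m$ have density $e^{-V}$, with $V$ smooth and $\nabla^2V\succeq I$. Fix $B\in\RR^{q\times m}$ and $a\in\RR^q$, and evaluate $g$ at $BW+a$. Let $u:\RR^m\to\RR^q$ be smooth with $u=u(W)\in L^2$. Then
\[
\min_{b\in\HH}\E\big[(u+b)^\top g(u+b)\big]\le
\E\Big[\sup_{A\in\RR^{q\times m}}\big\{2\langle A,g\nabla u\rangle-\langle A,gA\rangle-2(S_A,S_A)_g\big\}\Big],
\]
where $S_A=\frac12(AB^\top+BA^\top)$.
\end{lem}
\begin{proof}
Projecting $u$ onto $\HH$ changes neither side. We work in the Hilbert space $\mathcal H$ of $\HH$-valued functions with inner product $\langle\varphi,\psi\rangle_{\mathcal H}=\E[\varphi^\top g\psi]$. Write $\partial_j=\partial/\partial w_j$. The formal adjoint of $\partial_j$ is $-\mathcal D_j$, where
\[
\mathcal D_j=\partial_j+\Gamma_j,\qquad\Gamma_j=g^{-1}\partial_jg-(\partial_jV)I .
\]
Let $\mathcal L=-\sum_j\mathcal D_j\partial_j$.

\emph{Step 1: a lower bound on $\norm{\mathcal L\varphi}_{\mathcal H}$.}
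Take $\varphi\in C_c^\infty(\RR^m;\HH)$ and $A=\nabla\varphi$, with columns $A_j$. Integrating by parts twice and using $\partial_k\mathcal D_j=\mathcal D_j\partial_k+(\partial_k\Gamma_j)$ gives
\[
\norm{\mathcal L\varphi}_{\mathcal H}^2=\sum_{j,k}\langle\partial_kA_j,\partial_jA_k\rangle_{\mathcal H}-\sum_{j,k}\langle(\partial_k\Gamma_j)A_j,A_k\rangle_{\mathcal H}.
\]
The first sum is nonnegative because $\partial_kA_j=\partial_jA_k$. For the second, note that
\[
-g\,\partial_k\Gamma_j=(\partial_j\partial_kV)g+(\partial_kg)g^{-1}(\partial_jg)-\partial_j\partial_kg .
\]
Fix a point and let $S$ be the value of $S_A$ there. By the chain rule and the symmetry of the derivatives of $f$,
\[
\sum_j(\partial_jg)A_j=\nabla\partial_Sf,\qquad\sum_{j,k}A_k^\top(\partial_j\partial_kg)A_j=\partial_S^2f .
\]
By Lemma~\ref{lem:cumulant}, the two terms $(\kappa^S)^\top g\kappa^S$ cancel, and
\[
-\sum_{j,k}A_k^\top g(\partial_k\Gamma_j)A_j=\langle\nabla^2V,A^\top gA\rangle+2(S,S)_g .
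\]
Since $\nabla^2V\succeq I$, we obtain
\begin{equation}\label{equ:bochner}
\norm{\mathcal L\varphi}_{\mathcal H}^2\ge\E\big[\langle A,gA\rangle+2(S_A,S_A)_g\big].
\end{equation}

\emph{Step 2: the range of $\mathcal L$.}
Constants are orthogonal to every $\mathcal L\varphi$. Conversely, let $\psi\in\mathcal H$ be orthogonal to every $\mathcal L\varphi$. Then $\mathcal L\psi=0$ in distributions. This system has smooth coefficients and principal part $-\Delta$, so $\psi$ is smooth. Testing it against $\chi^2\psi$, for a scalar $\chi\in C_c^\infty$, gives
\[
\sum_j\norm{\partial_j(\chi\psi)}_{\mathcal H}^2=\E\big[\norm{\nabla\chi}^2\psi^\top g\psi\big].
\]
Take $\chi=\chi_0(\cdot/n)$ with $\chi_0=1$ near the origin, and let $n\to\infty$. The right side tends to zero, so $\psi$ is constant. Hence the functions $\mathcal L\varphi$ are dense in the orthogonal complement of the constants.

\emph{Step 3: duality.}
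By Step 2,
\[
\min_{b\in\HH}\norm{u+b}_{\mathcal H}^2=\sup_\varphi\big\{2\langle u,\mathcal L\varphi\rangle_{\mathcal H}-\norm{\mathcal L\varphi}_{\mathcal H}^2\big\}.
\]
Now use $\langle u,\mathcal L\varphi\rangle_{\mathcal H}=\E\langle\nabla\varphi,g\nabla u\rangle$ and \eqref{equ:bochner}, and bound the integrand by its supremum over $A$.
\end{proof}

\section{Concavity of the Transport Value}\label{sec:concave}

The function $\Phi$ in \eqref{equ:phi} is convex along the segment from $Y$ to $Y+D$. We show that it becomes \emph{concave} once we add Gaussian noise with the variance of a Brownian bridge. For $X\sim\normal(0,I)$, the resulting path interpolates the Gram matrices of $Y$ and $Y+D$ linearly, as in the softmax proof of the Sudakov--Fernique inequality \cite{Cha05}. That proof uses the first derivative along the path. Here the minimization over $a$ gives a sign to the second derivative.

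\begin{thm}\label{thm:concave}
Let $X$ be $\alpha$-strongly log-concave, and let $\xi\sim\normal(0,I_d)$ be independent of $X$. For all $Y,D\in\RR^{q\times d}$ and every probability vector $v$ with positive entries, the function
\[
h(r)=\min_{a\in\HH}F(r,a),\qquad
F(r,a)=\E f\Big((Y+rD)X+\sqrt{r(1-r)/\alpha}\;D\xi+a\Big)-v^\top a,
\]
is concave on $[0,1]$.
\end{thm}
\begin{proof}
Replacing $(X,Y,D)$ by $(\sqrt\alpha X,Y/\sqrt\alpha,D/\sqrt\alpha)$, we may assume $\alpha=1$. Since $f$ is Lipschitz, $h$ is continuous in $r$, and depends continuously on $X\in L^1$. For an independent standard Gaussian $\xi'$, the vector $\sqrt{1-\varepsilon}X+\sqrt\varepsilon\xi'$ is again $1$-strongly log-concave \cite{SW14}, and its density is smooth and positive. So we may assume that $X$ has such a density, and it suffices to show $h''\le0$ on $(0,1)$.

Put $H=DD^\top$ and $\beta=\frac12-r$. By the heat equation, differentiation in $r$ acts on $f$, under the expectation, as the operator $(DX)^\top\nabla+\beta\partial_H$. Since $\beta'=-1$, the second derivative of $F$ in the direction $(1,b)$, for $b\in\HH$, is
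\[
\E\big[z^\top gz+2\beta z^\top\nabla\partial_Hf+\beta^2\partial_H^2f-\langle H,g\rangle\big],\qquad z=DX+b .
\]
The minimizer $a(r)$ is smooth by the implicit function theorem, and $h''(r)$ is the minimum of this expression over $b$, evaluated at $a=a(r)$. Lemma~\ref{lem:cumulant} lets us complete the square:
\begin{equation}\label{equ:hpp}
h''(r)=\min_{b\in\HH}\E\big[(u+b)^\top g(u+b)\big]-\E\big[\langle H,g\rangle+2\beta^2(H,H)_g\big],
\qquad u=DX+\beta\kappa^H .
\end{equation}

Apply Lemma~\ref{lem:bl} with $W=(X,\xi)$ and $B=[\,Y+rD,\ \sqrt{r(1-r)}D\,]$. The function $u$ is square integrable because $\kappa^H$ is bounded. Let $\tilde D=[D,0]\in\RR^{q\times2d}$. The last identity of Lemma~\ref{lem:cumulant} gives $g\nabla u=g\tilde D-2\beta gHgB$. Hence, for every $A$,
\begin{align*}
&2\langle A,g\nabla u\rangle-\langle A,gA\rangle-2(S_A,S_A)_g\\
&\qquad=\big[2\langle A,g\tilde D\rangle-\langle A,gA\rangle\big]+\big[-4\beta(H,S_A)_g-2(S_A,S_A)_g\big]\\
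&\qquad\le\langle\tilde D,g\tilde D\rangle+2\beta^2(H,H)_g .
\end{align*}
As $\langle\tilde D,g\tilde D\rangle=\langle H,g\rangle$, the first term of \eqref{equ:hpp} is at most the second. Thus $h''(r)\le0$.
\end{proof}

Concavity places $h(1)$ below the tangent at $r=0$. This bounds the first moments of \emph{every} labeling in terms of its logistic loss.

\begin{pro}\label{pro:moment}
In the setting of \eqref{equ:phi}--\eqref{equ:loss}, let $X$ be $\alpha$-strongly log-concave. Evaluate $p$ and $g$ at $YX+a$, where $a$ is the minimizer in \eqref{equ:phi}, and put
\[
L=\E[g],\qquad M=\E\big[(e_K-p)X^\top\big].
\]
Then $\frac\alpha2\langle M,L^{-1}M\rangle\le\ell^*$.
\end{pro}
\begin{proof}
Take any $D$, with rows $d_i^\top$. We have $h(r)\le F(r,a)$, with equality at $r=0$. So Theorem~\ref{thm:concave} gives
\[
\Phi(Y+D)=h(1)\le h(0)+\partial_rF(0+,a)=\Phi(Y)+\E[p^\top DX]+\frac1{2\alpha}\langle D,LD\rangle .
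\]
The logistic loss for $Y+D$ is nonnegative, so $\Phi(Y+D)\ge\E[(y_K+d_K)^\top X]$. Together these give
\[
\langle D,M\rangle-\frac1{2\alpha}\langle D,LD\rangle\le\ell^* .
\]
The columns of $M$ lie in $\HH$, and we can choose $D=\alpha L^{-1}M$.
\end{proof}

\section{From Local to Global Optimality}\label{sec:main}

Section~\ref{sec:window} proves the window inequality for general couplings. Section~\ref{sec:maps} shrinks the windows to obtain the bound for maps. Section~\ref{sec:iso} specializes to a Gaussian source.

\subsection{The Window Inequality for Couplings $(X_0,X_1)$}\label{sec:window}

\begin{mydef}\label{def:window}
For $s>0$, let $U=X_0+s\xi$, where $\xi\sim\normal(0,I)$ is independent of $(X_0,X_1)$. The \emph{windowed gap} is
\[
\gap_s(X_0,X_1)=\E\big[\gap\big(\law(X_0,X_1\mid U)\big)\big].
\]
\end{mydef}

\begin{thm}\label{thm:window}
Let $\pi_0$ be $\alpha$-strongly log-concave. For every coupling $(X_0,X_1)$ with $X_0\sim\pi_0$ and every $s>0$,
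\[
\gap_s(X_0,X_1)\ge\frac{\alpha s^2}{1+\alpha s^2}\gap(X_0,X_1).
\]
Equality holds if $\pi_0=\normal(0,I/\alpha)$ and $X_1=JX_0$ for a matrix $J$.
\end{thm}

The proof shrinks the window continuously, which is Eldan's stochastic localization \cite{Eld13}. Chen and Eldan \cite{CE22} track the variance and the entropy along this process, and we do the same for the gap. For two labels the argument is close to those of \cite{BL96,Eld15}, which rest on the fact that a half-space has the largest first moment among sets of given Gaussian measure. Proposition~\ref{pro:moment} takes the place of that fact.

\begin{proof}
\emph{Step 1: finite targets.}
Apply Lemma~\ref{lem:basic}(i) conditionally on $U$, with $x=U$. It shows that $\gap_s$ is $2s\sqrt d$-Lipschitz in $X_1\in L^2$. The gap is also Lipschitz. By quantizing $X_1$ we may therefore assume $X_1=y_K$, where $y_1,\dots,y_q$ are distinct and have positive probabilities. The case $q=1$ is trivial, so let $q\ge2$.

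\emph{Step 2: a differential inequality.}
For $t\ge0$ and $\theta\in\RR^d$, put $m_{t,\theta}(x)=\exp(\theta^\top x-\frac t2\norm x^2)$ and
\[
\mathcal Z(t,\theta)=\E[m_{t,\theta}(X_0)],\qquad
G(t,\theta,a)=\E[m_{t,\theta}(X_0)\ell_a(X_0,K)],\qquad
\Psi(t,\theta)=\min_{a\in\HH}G(t,\theta,a).
\]
Let $\pi^{t,\theta}$ be the law of $(X_0,K)$ reweighted by $m_{t,\theta}/\mathcal Z$. Under this law $X_0$ is $(\alpha+t)$-strongly log-concave, and every label has positive probability. Let $\ell^*,L,M$ be the quantities of Proposition~\ref{pro:moment} for $\pi^{t,\theta}$.

The function $G$ is smooth because $\pi_0$ has sub-Gaussian tails. Its minimizer in $a$ is smooth by the implicit function theorem. At the minimizer,
\[
\Psi=\mathcal Z\ell^*,\qquad\nabla_a^2G=\mathcal ZL,\qquad\nabla_\theta\nabla_aG=-\mathcal ZM .
\]
It follows that $\partial_t\Psi=\partial_tG$ and $\nabla_\theta^2\Psi=\nabla_\theta^2G-\mathcal ZM^\top L^{-1}M$. The operator $\partial_t+\frac12\Delta_\theta$ annihilates $m_{t,\theta}$, and hence also $G$. Proposition~\ref{pro:moment} now gives
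\begin{equation}\label{equ:pde}
\Big(\partial_t+\frac12\Delta_\theta\Big)\Psi=-\frac{\mathcal Z}2\langle M,L^{-1}M\rangle\ge-\frac{\Psi}{\alpha+t}.
\end{equation}

\emph{Step 3: integration.}
Let $\Theta_t$ be a standard Brownian motion in $\RR^d$. By It\^o's formula and \eqref{equ:pde}, the process $(\alpha+t)\Psi(t,\Theta_t)$ is a local submartingale. We have $0\le\Psi(t,\Theta_t)\le G(t,\Theta_t,0)$, and the upper bound is a martingale by Tonelli's theorem. So the stopped values are uniformly integrable on bounded time intervals, and
\begin{equation}\label{equ:submart}
(\alpha+t)\,\E\Psi(t,\Theta_t)\ge\alpha\Psi(0,0).
\end{equation}
Take $t=s^{-2}$. By Bayes' rule, $tU=tX_0+\sqrt t\,\xi$ has density $\mathcal Z(t,\cdot)$ with respect to $\law(\Theta_t)$, and the law of $(X_0,K)$ given $tU=\theta$ is $\pi^{t,\theta}$. Thus \eqref{equ:sandwich} and \eqref{equ:submart} yield
\[
(\alpha+s^{-2})\big(\gap_s(X_0,X_1)+\log q\big)\ge\alpha\gap(X_0,X_1).
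\]
Apply this to $\lambda X_1$, divide by $\lambda$, and let $\lambda\to\infty$. The term $\log q$ disappears and the inequality follows.

In the linear Gaussian case, $X_0$ given $U$ is Gaussian with covariance $I/(\alpha+s^{-2})$. Lemma~\ref{lem:basic}(iii) gives $\gap=\rot(J)/\alpha$ and $\gap_s=\rot(J)/(\alpha+s^{-2})$.
\end{proof}

\subsection{The Gap Inequality for Transport Maps}\label{sec:maps}

We allow maps with jumps. If $T$ has locally bounded variation, its derivative is a matrix-valued measure $DT=J\,|DT|$ \cite{AFP00}. The functions $\rot$ and $\norm\cdot_*$ are nonnegative, convex and positively homogeneous. They define the measures $\rot(DT)=\rot(J)|DT|$ and $\norm{DT}_*=\norm J_*|DT|$.

\begin{thm}\label{thm:map}
Let $X_0\sim\pi_0$ be $\alpha$-strongly log-concave with density $\varrho$, and let $\Omega$ be the interior of its support. Let $T:\Omega\to\RR^d$ have locally bounded variation, with $\E\norm{T(X_0)}^2<\infty$. Then
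\[
\gap(X_0,T(X_0))\le\frac1\alpha\int_\Omega\varrho\dd\rot(DT).
\]
In particular, \eqref{equ:main} holds for every such $T$ in $W^{1,1}_{\mathrm{loc}}(\Omega)$.
\end{thm}
\begin{proof}
Suppose first that $T$ is $C^1$ on $\RR^d$ with bounded Jacobian. With $U=X_0+s\xi$, let $X_1'=T(U)-s\nabla T(U)\xi$. By dominated convergence, $\norm{T(X_0)-X_1'}_{L^2}=o(s)$ as $s\to0$. Given $U$, the pair $(X_0,X_1')$ is a translate of $(-s\xi,-s\nabla T(U)\xi)$. Lemma~\ref{lem:basic}(i) and (iii), applied conditionally on $U$, give
\[
\gap_s(X_0,T(X_0))\le s^2\,\E\big[\xi^\top Q_{\nabla T(U)}\xi\big]+o(s^2).
\]
The matrix $Q_J$ is continuous in $J$, and $\xi$ is independent of $X_0$. So the expectation tends to $\E\tr Q_{\nabla T(X_0)}=\E\rot(\nabla T(X_0))$. Divide the inequality of Theorem~\ref{thm:window} by $s^2$ and let $s\to0$ to get \eqref{equ:main}.

For general $T$, let $\Omega'\subset\Omega$ be a compact convex set with nonempty interior. The law $\pi_0(\cdot\mid\Omega')$ is $\alpha$-strongly log-concave. Let $T_\varepsilon=T*\eta_\varepsilon$, where $\eta_\varepsilon$ is a standard mollifier. Near $\Omega'$, this agrees with a map of the kind just treated. Also $T_\varepsilon\to T$ in $L^2(\Omega')$.

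Jensen's inequality gives $\rot(\nabla T_\varepsilon)\le\rot(DT)*\eta_\varepsilon$ on $\Omega'$. Since $\varrho$ is continuous and positive on $\Omega$,
\[
\limsup_{\varepsilon\to0}\int_{\Omega'}\rot(\nabla T_\varepsilon)\varrho\dd x\le\int_\Omega\varrho\dd\rot(DT).
\]
Hence the coupling conditioned on $X_0\in\Omega'$ has gap at most $(\alpha\pi_0(\Omega'))^{-1}\int_\Omega\varrho\dd\rot(DT)$. As $\Omega'\uparrow\Omega$, these couplings converge to $(X_0,T(X_0))$ in the $2$-Wasserstein distance, which proves the claim.
\end{proof}

The jump part cannot be dropped. The non-optimal fixed point with a Gaussian source in \cite{HCD25} translates two half-planes in different directions. Its Jacobian is the identity almost everywhere, and its whole defect sits on the dividing line.

\begin{cor}\label{cor:cert}
Let $\pi_0$ be $\alpha$-strongly log-concave, let $T$ be a fixed $\Lambda$-Lipschitz map, and let $x_1,\dots,x_n$ be independent samples from $\pi_0$. With probability at least $1-\delta$,
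\[
\frac{\gap(X_0,T(X_0))}d\le\frac1\alpha\bigg(\frac1{nd}\sum_{i=1}^n\rot(\nabla T(x_i))+\Lambda\sqrt{\frac{2\log(1/\delta)}n}\bigg).
\]
If $T$ is optimal, the sum vanishes almost surely.
\end{cor}
\begin{proof}
Combine Theorem~\ref{thm:map} with Hoeffding's inequality, using $0\le\rot(\nabla T)\le2d\Lambda$. The last statement follows from Brenier's theorem.
\end{proof}

So the number of Jacobians needed to certify the gap per coordinate does not grow with $d$. Solving OT on a minibatch, as in the empirical Monge gap \cite{UC23}, has no such property.

\begin{exa}
Let $d$ be even, $X_0\sim\normal(0,I)$, and let $J$ rotate each of $d/2$ orthogonal planes by $\pi/3$. Then $\gap(X_0,JX_0)=\rot(J)=d/2$, so one Jacobian gives the gap exactly. On the other hand, $x^\top Jx=\norm x^2/2$. By Gaussian concentration, a sample of size $e^{c_0d}$, for a small constant $c_0>0$, satisfies $x_i^\top Jx_i>d/4>x_j^\top Jx_i$ for all $i\ne j$ with probability tending to one as $d\to\infty$. The empirical gap is then zero.
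\end{exa}

\paragraph{Remark: other sources}
Suppose $\pi_0=\omega\tilde\pi_0$, where $\tilde\pi_0$ is $\alpha$-strongly log-concave and $0<\omega_-\le\omega\le\omega_+$. Lemma~\ref{lem:basic}(ii) shows that \eqref{equ:main} holds for $\pi_0$ with constant $\omega_+/(\alpha\omega_-)$. For example, let $\pi_0$ be log-concave and supported in the centered ball of radius $R$. Taking $\tilde\pi_0\propto e^{-\norm x^2/R^2}\pi_0$ gives the constant $eR^2/2$. Some condition on the source is necessary, since the disconnected example of \cite{HCD25} has a positive gap and $\nabla T=I$ on the support.

\subsection{Gaussian Isoperimetry and Optimal Transport}\label{sec:iso}

In this subsection $\pi_0=\normal(0,I_d)$, with density $\varrho$.

\begin{thm}\label{thm:iso}
Let $T:\RR^d\to\RR^d$ have locally bounded variation, and let $\pi_1=\law(T(X_0))$ have a finite second moment. Let $T^*$ be the optimal map from $\pi_0$ to $\pi_1$. Then
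\[
\int\varrho\dd\norm{DT}_*\;\ge\;\MC(\pi_0,\pi_1)\;=\;\int\varrho\dd\norm{DT^*}_* .
\]
\end{thm}
\begin{proof}
We may assume that the left side is finite. Integration by parts against cutoffs increasing to $1$ gives $\E[X_0^\top T(X_0)]=\int\varrho\dd(\tr DT)$. Adding this identity to Theorem~\ref{thm:map} and using \eqref{equ:corr} proves the inequality.

The map $T^*$ is the gradient of a finite convex function. So $DT^*$ is a symmetric positive semidefinite measure, and $\norm{DT^*}_*=\tr DT^*$. The same integration by parts, with monotone convergence, proves the equality.
\end{proof}

For a partition $A_1,\dots,A_q$ of $\RR^d$ into sets of locally finite perimeter, let $P(A_i,A_j)$ be the integral of $\varrho$ over their common reduced boundary, with respect to $(d-1)$-dimensional Hausdorff measure.

\begin{cor}\label{cor:bubble}
Let $y_1,\dots,y_q\in\RR^d$ be distinct. Among partitions with prescribed positive Gaussian masses, the energy
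\[
\sum_{i<j}\norm{y_i-y_j}\,P(A_i,A_j)
\]
is minimized by the power diagram $A_i^*=\{x:y_i^\top x+a_i\ge y_j^\top x+a_j\ \forall j\}$, where $a$ is chosen to give those masses.
\end{cor}
\begin{proof}
Let $T=\sum_iy_i1_{A_i}$. Its derivative is carried by the interfaces, where it has density $(y_j-y_i)n_{ij}^\top$ with $n_{ij}$ a unit normal \cite[Section 4.4]{AFP00}. This matrix has nuclear norm $\norm{y_i-y_j}$, so the energy equals $\int\varrho\dd\norm{DT}_*$. The optimal map with the same target is $\sum_iy_i1_{A_i^*}$. Apply Theorem~\ref{thm:iso}.
\end{proof}

When $q\le d+1$ and the $y_i$ form a regular simplex with unit edges, the energy is the total Gaussian perimeter. The $A_i^*$ are then the Voronoi cells of $q$ equidistant points, and we recover the inequality of \cite{MN22}. That paper also proves uniqueness of the minimizers, which we do not address. Surface tensions of the form $\norm{y_i-y_j}$ go back to the paired calibrations of Lawlor and Morgan \cite{LM94}, who prescribe boundary values instead of masses.

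\section{Interior Methods with Global Rates}\label{sec:alg}

Lowering the cost within the set of couplings is the strategy of \cite{Liu22}. It also underlies the rearrangement flow of \cite{AHT03} and, for entropic OT, the projected Langevin dynamics of \cite{CLP23}. The inequalities above give global rates for two methods of this kind.

\paragraph{Re-optimization in windows}
Given a coupling, draw $U$ as in Definition~\ref{def:window}. Replace the conditional law of $(X_0,X_1)$ given $U$ by an optimal coupling of its two marginals, chosen measurably in $U$ \cite[Corollary 5.22]{Vil09}. Then discard $U$.

\begin{cor}\label{cor:exp}
Let $\pi_0$ be $\alpha$-strongly log-concave. Starting from any coupling, the iterates of this update are couplings of $\pi_0$ and $\pi_1$, and
\[
\gap(X_0^k,X_1^k)\le(1+\alpha s^2)^{-k}\gap(X_0^0,X_1^0).
\]
\end{cor}
\begin{proof}
The update preserves the marginals conditionally on $U$, and lowers the cost by exactly $\gap_s$. Apply Theorem~\ref{thm:window}.
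\end{proof}

\paragraph{A method based on regression}
The previous update still solves an OT problem in each window. For $\pi_0=\normal(0,I)$ this can be avoided. Fix $\sigma\in(0,1)$ and $\rho=\sqrt{1-\sigma^2}$. With fresh noise $\xi\sim\normal(0,I)$, we now set
\[
U=\rho X_0+\sigma\xi,\qquad W=\sigma X_0-\rho\xi .
\]
Then $U$ and $W$ are independent standard Gaussians, and $X_0=\rho U+\sigma W$. One round forms the following two couplings and keeps the cheaper one.

\emph{Rotate.} Let $N$ minimize $\E\norm{X_1W^\top-N(U)}_F^2$. Let $O(u)$ be a measurable orthogonal polar factor of $N(u)$. Output $(\rho U+\sigma O(U)W,\ X_1)$.

\emph{Rectify.} Draw a fresh $W'\sim\normal(0,I)$ and put $\bar X_t=tX_1+(1-t)W'$. Let $v$ minimize
\[
\int_0^1\E\norm{X_1-W'-v_t(\bar X_t,U)}^2\dd t .
\]
Solve $\mathrm dZ_t=v_t(Z_t,U)\dd t$ from $Z_0=W'$, and output $(\rho U+\sigma W',\ Z_1)$. This is the rectified flow of \cite{LGL22}, conditioned on the window.

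\begin{thm}\label{thm:regress}
Let $\pi_0=\normal(0,I)$, and let $\pi_1$ be supported in the centered ball of radius $R$. With exact regressions and ODE solutions, every round preserves the marginals and does not increase the cost. From any initial coupling,
\[
\gap(X_0^k,X_1^k)\le(1-\sigma^2)^k\gap(X_0^0,X_1^0)+2Rd^{3/4}\sqrt\sigma .
\]
In particular, for $0<\varepsilon\le R\sqrt d$ and $\sigma=\varepsilon^2/(16R^2d^{3/2})$, the gap is at most $\varepsilon$ after $\lceil256R^4d^3\varepsilon^{-4}\log(4R\sqrt d/\varepsilon)\rceil$ rounds.
\end{thm}
\begin{proof}
Write $C=\E[X_0^\top X_1]$ and $C^*=\MC(\pi_0,\pi_1)\le R\sqrt d$. Put $m(u)=\E[X_1\mid U=u]$ and $\delta^2=\E\norm{X_1-m(U)}^2$. Note that $\E[U^\top X_1]=\rho C$.

\emph{Rotate.} Given $U$, the vector $O(U)W$ is standard Gaussian, so the marginals are preserved. The new correlation is $\rho^2C+\sigma\E\norm{N(U)}_*$. This is at least $C$, the value obtained with $O=I$. Differentiating the Gaussian kernel shows that $m$ is smooth with $\nabla m=(\rho/\sigma)N$. Theorem~\ref{thm:iso} and the Cauchy--Schwarz inequality give
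\[
\E\norm{N(U)}_*\ge\sigma\,\E\norm{\nabla m(U)}_*\ge\sigma\MC\big(\pi_0,\law(m(U))\big)\ge\sigma(C^*-\sqrt d\,\delta).
\]

\emph{Rectify.} We have $v_t(z,u)=(\E[X_1\mid\bar X_t=z,U=u]-z)/(1-t)$. The Jacobian in $z$ of the conditional mean is $t(1-t)^{-2}$ times the conditional covariance. So $v$ is uniformly Lipschitz in $z$ on $[0,t_0]$ for each $t_0<1$, and $Z_t$ has the same conditional law as $\bar X_t$ given $U$ \cite{LGL22}. Since $\int_0^1\E\norm{\dot Z_t}^2\dd t<\infty$, the limit $Z_1$ exists in $L^2$ and has the conditional law of $X_1$. Thus the marginals are preserved, and the new correlation is $\rho^2C+\sigma\E[Z_0^\top Z_1]$.

Let $\Sigma_\tau=\cov(X_1\mid U,\sqrt\tau X_1+W')$. Jensen's inequality and $X_1-W'=(X_1-\bar X_t)/(1-t)$ give
\[
\E\norm{Z_1-Z_0}^2\le\int_0^1\E\norm{v_t(\bar X_t,U)}^2\dd t
=\E\norm{X_1-W'}^2-\int_0^\infty\E\tr\Sigma_{r^2}\dd r,
\]
where we substituted $r=t/(1-t)$. We use the standard localization identity $\frac{\mathrm d}{\mathrm d\tau}\E\tr\Sigma_\tau=-\E\tr\Sigma_\tau^2$ \cite{Eld13,CE22}. Together with $\Sigma_\tau\preceq R^2I$, it implies $\E\tr\Sigma_\tau\ge\delta^2e^{-R^2\tau}$. Expanding the squares above, we find
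\[
\E[Z_0^\top Z_1]\ge\frac{\delta^2}2\int_0^\infty e^{-R^2r^2}\dd r\ge\frac{\delta^2}{4R}.
\]

\emph{Conclusion.} If $\delta^2\ge4R\sigma C^*$, then \emph{Rectify} has correlation at least $\rho^2C+\sigma^2C^*$. Otherwise $\sqrt d\,\delta\le2Rd^{3/4}\sqrt\sigma$, and \emph{Rotate} has correlation at least $\rho^2C+\sigma^2(C^*-2Rd^{3/4}\sqrt\sigma)$. In both cases the new gap is at most
\[
(1-\sigma^2)(C^*-C)+\sigma^2\cdot2Rd^{3/4}\sqrt\sigma .
\]
Iterating proves the bound. The number of rounds follows because every initial gap is at most $2R\sqrt d$.
\end{proof}

\section{Discussion and Open Questions}

\begin{enumerate}
\item Our results concern the quadratic cost. Which local defect should replace $\rot$ for the general convex costs of \cite{Liu22}?

\item The bound \eqref{equ:main} applies to the maps produced by $c$-rectified flow, but the rates of Section~\ref{sec:alg} are for different updates. By \cite{HCD25}, some change is needed for convergence from every initial coupling. Can regression steps attain the dimension-free rate of Corollary~\ref{cor:exp}?

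\item Theorem~\ref{thm:regress} counts population regressions and does not bound the cost of fitting them. \emph{Rotate} preserves the marginals exactly for any fixed orthogonal field $O$, however poorly it is learned. Is there a substitute for \emph{Rectify} with the same property?

\item For a log-concave source, is the best constant in \eqref{equ:main} comparable to the Poincar\'e constant, uniformly in the dimension?

\item Equality holds in Theorem~\ref{thm:iso} for $T^*$ precomposed with an orthogonal transformation. Are these the only equality cases?
\end{enumerate}

\begin{thebibliography}{MNW24}

\bibitem[AFP00]{AFP00}
L.~Ambrosio, N.~Fusco, and D.~Pallara.
\newblock {\em Functions of Bounded Variation and Free Discontinuity Problems}.
\newblock Oxford University Press, 2000.

\bibitem[AHT03]{AHT03}
S.~Angenent, S.~Haker, and A.~Tannenbaum.
\newblock Minimizing flows for the Monge--Kantorovich problem.
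\newblock {\em SIAM Journal on Mathematical Analysis}, 35, 2003.

\bibitem[Ber09]{Ber09}
B.~Berndtsson.
\newblock Curvature of vector bundles associated to holomorphic fibrations.
\newblock {\em Annals of Mathematics}, 169, 2009.

\bibitem[BL76]{BL76}
H.~J. Brascamp and E.~H. Lieb.
\newblock On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation.
\newblock {\em Journal of Functional Analysis}, 22, 1976.

\bibitem[BL96]{BL96}
D.~Bakry and M.~Ledoux.
\newblock L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator.
\newblock {\em Inventiones Mathematicae}, 123, 1996.

\bibitem[Bor75]{Bor75}
C.~Borell.
\newblock The Brunn--Minkowski inequality in Gauss space.
\newblock {\em Inventiones Mathematicae}, 30, 1975.

\bibitem[Bre91]{Bre91}
Y.~Brenier.
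\newblock Polar factorization and monotone rearrangement of vector-valued functions.
\newblock {\em Communications on Pure and Applied Mathematics}, 44, 1991.

\bibitem[CE22]{CE22}
Y.~Chen and R.~Eldan.
\newblock Localization schemes: A framework for proving mixing bounds for Markov chains.
\newblock In {\em Symposium on Foundations of Computer Science}, 2022.

\bibitem[CH26]{CH26}
A.~Chambolle and J.~Hertrich.
\newblock Limit points of reflow with minibatch optimal transport.
\newblock {\em arXiv:2608.07042}, 2026.

\bibitem[Cha05]{Cha05}
S.~Chatterjee.
\newblock An error bound in the Sudakov--Fernique inequality.
\newblock {\em arXiv preprint}, 2005.

\bibitem[CLP23]{CLP23}
G.~Conforti, D.~Lacker, and S.~Pal.
\newblock Projected Langevin dynamics and a gradient flow for entropic optimal transport.
\newblock {\em arXiv preprint}, 2023.

\bibitem[Cor19]{Cor19}
D.~Cordero-Erausquin.
\newblock On matrix-valued log-concavity and related Pr\'ekopa and Brascamp--Lieb inequalities.
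\newblock {\em Advances in Mathematics}, 351, 2019.

\bibitem[Eld13]{Eld13}
R.~Eldan.
\newblock Thin shell implies spectral gap up to polylog via a stochastic localization scheme.
\newblock {\em Geometric and Functional Analysis}, 23, 2013.

\bibitem[Eld15]{Eld15}
R.~Eldan.
\newblock A two-sided estimate for the Gaussian noise stability deficit.
\newblock {\em Inventiones Mathematicae}, 201, 2015.

\bibitem[HCD25]{HCD25}
J.~Hertrich, A.~Chambolle, and J.~Delon.
\newblock On the relation between rectified flows and optimal transport.
\newblock {\em Advances in Neural Information Processing Systems}, 2025. arXiv:2505.19712.

\bibitem[KLG$^+$21]{KLG21}
A.~Korotin, L.~Li, A.~Genevay, J.~Solomon, A.~Filippov, and E.~Burnaev.
\newblock Do neural optimal transport solvers work? A continuous Wasserstein-2 benchmark.
\newblock {\em Advances in Neural Information Processing Systems}, 34, 2021.

\bibitem[LGL22]{LGL22}
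X.~Liu, C.~Gong, and Q.~Liu.
\newblock Flow straight and fast: Learning to generate and transfer data with rectified flow.
\newblock {\em arXiv:2209.03003}, 2022.

\bibitem[Liu22]{Liu22}
Q.~Liu.
\newblock Rectified flow: A marginal preserving approach to optimal transport.
\newblock {\em arXiv:2209.14577}, 2022.

\bibitem[LM94]{LM94}
G.~Lawlor and F.~Morgan.
\newblock Paired calibrations applied to soap films, immiscible fluids, and surfaces or networks minimizing other norms.
\newblock {\em Pacific Journal of Mathematics}, 166, 1994.

\bibitem[MN22]{MN22}
E.~Milman and J.~Neeman.
\newblock The Gaussian double-bubble and multi-bubble conjectures.
\newblock {\em Annals of Mathematics}, 195, 2022.

\bibitem[MNW24]{MNW24}
T.~Manole and J.~Niles-Weed.
\newblock Sharp convergence rates for empirical optimal transport with smooth costs.
\newblock {\em Annals of Applied Probability}, 34, 2024.

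\bibitem[Rau13]{Rau13}
H.~Raufi.
\newblock Log concavity for matrix-valued functions and a matrix-valued Pr\'ekopa theorem.
\newblock {\em arXiv preprint}, 2013.

\bibitem[ST74]{ST74}
V.~N. Sudakov and B.~S. Tsirelson.
\newblock Extremal properties of half-spaces for spherically invariant measures.
\newblock {\em Zapiski Nauchnykh Seminarov LOMI}, 41, 1974.

\bibitem[SW14]{SW14}
A.~Saumard and J.~A. Wellner.
\newblock Log-concavity and strong log-concavity: A review.
\newblock {\em Statistics Surveys}, 8, 2014.

\bibitem[UC23]{UC23}
T.~Uscidda and M.~Cuturi.
\newblock The Monge gap: A regularizer to learn all transport maps.
\newblock In {\em International Conference on Machine Learning}, 2023.

\bibitem[Vil09]{Vil09}
C.~Villani.
\newblock {\em Optimal Transport: Old and New}.
\newblock Springer, 2009.

\end{thebibliography}

\end{document}
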